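# Time-dependent shortest paths with prescribed stops

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider vehicles that visit prescribed sequences of stops in a road network whose travel times are continuous, piecewise linear and first-in first-out. It remains to choose the paths between stops and the real-valued waits. Waiting at a stop is free up to an allowance, and all other time is paid for. This problem is known to be $\mathcal{NP}$-hard when the stops must also be chosen. For one vehicle with prescribed stops, we solve it exactly in polynomial time, with time windows and a bound on the total free wait. This holds although the arrival time function between two stops can have superpolynomially many pieces. We then replace the global bound by time lags between stops, which express synchronization and maximum ride times. For any number of vehicles, we solve this problem in time $N^{\mathcal O(\log N)}$, where $N$ is the input size. Under the Exponential Time Hypothesis, no $N^{o(\log N)}$ algorithm exists, even for two vehicles, or for one vehicle with maximum ride times. With arbitrary lags, the same conditional lower bound holds for deciding feasibility.

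**keywords:** Time-dependent networks; Shortest paths; Waiting; Synchronization; Quasi-polynomial time; Exponential Time Hypothesis.

## 1 Introduction

Consider a driver who is handed an ordered list of places to visit in a congested city. She may pick her roads, and she may stay longer at a stop to let traffic clear. She has a limited amount of useful work to do at each stop, so part of her wait is not lost. The two decisions interact: the best road depends on the departure time, and the best departure time depends on all the roads taken afterwards.

The same situation arises for a tourist trip with a fixed programme. It also arises whenever a vehicle routing algorithm evaluates a candidate solution on a road network. There, visits are often tied together: an installer must come some time after a delivery, or a passenger must not stay too long on board. We ask how hard it is to find the best paths and waits once the order of the visits is known.

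### Literature review

In a consistent (first-in first-out) network, the earliest arrival time for a given departure time is found by Dijkstra's algorithm [6, 22]. Its dependence on the departure time is more intricate. Foschini et al. [9] show that with $n$ nodes and piecewise linear arc functions of polynomial size, the arrival time function has $n^{\Theta(\log n)}$ pieces in the worst case. Their lower bound comes from the parametric shortest path instances of Carstensen [3] and Mulmuley and Shah [19]; see also [10]. A large function does not by itself make optimization hard, and [9] finds the best departure time from the origin in polynomial time.

Omer and Poss [20] introduced the problem WTDSP, which minimizes driving time subject to a bound on each wait and a bound on the total wait. They prove that it is $\mathcal{NP}$-hard, by a reduction in which the driver selects a subset of waiting places. They give pseudo-polynomial algorithms that are exact for integer waits and approximate for real waits. The problem is polynomial if only the total wait is bounded [15, 21].

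Choosing the times along a given sequence of visits is known as a timing problem [24]. Algorithms for the time-dependent case, such as [2, 14], take the travel time functions between stops as explicit input. By [9], these functions can be superpolynomially larger than the road network. Models that keep several paths between stops are studied in [11, 16]. When the cost of a path is unrelated to its duration, selecting the paths is already $\mathcal{NP}$-hard for constant travel times [11].

Time lags are a standard model of dependencies between visits [5], and they include the ride time limits of dial-a-ride services [8]. With constant travel times they lead to a linear program. In discrete time, lags and arbitrary starting time costs can be handled by a minimum cut computation whose size grows with the horizon [18].

### Our contributions

We work in continuous time, in consistent networks with continuous piecewise linear travel times. Running times are measured in the size $N$ of the input, which contains the road network but not the functions between stops.

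Our first result is an exact polynomial algorithm for one vehicle without lags, with time windows and with local and global bounds on the discounted wait (Theorem 1). Hence the hardness of WTDSP lies in the choice of the stops, and disappears once they are known. The algorithm never builds an arrival time function. It computes polynomially many times that contain an optimal schedule, although waiting either not at all or fully at each of $k$ stops already generates $2^k$ candidates.

We then determine the complexity of the problem with time lags and no global bound. It can be solved in time $N^{\mathcal O(\log N)}$ for any number of vehicles (Theorem 2). This upper bound combines [9] with known tools from submodular optimization.

Our main result is the matching lower bound. Under the Exponential Time Hypothesis (ETH), there is no $N^{o(\log N)}$ algorithm, even for two vehicles or for one dial-a-ride vehicle (Theorem 3). The superpolynomial size of arrival time functions can thus be bypassed without lags, whereas with lags it is an obstacle for every algorithm. In particular, under ETH the decision problem is neither in $\mathcal P$ nor $\mathcal{NP}$-hard. For arbitrary lags, the lower bound extends to feasibility, and so to every objective function (Theorem 4).

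Both lower bounds concern exact answers. They do not exclude approximating the cost in the cases of Theorem 3, or satisfying the lags approximately.

### Organization of the article

Section 2 defines the problems. The polynomial and quasi-polynomial algorithms are given in Sections 3 and 4. Section 5 proves the lower bound for optimization, and Section 6 the one for feasibility.

## 2 Problem definitions and notations

Let $G=(V,E)$ be a directed graph with $n$ nodes. The travel time of arc $e$ is a continuous piecewise linear function $C_e:\mathbb R\to\mathbb R$ of the departure time, constant on either side of a bounded interval. All data are rational and written in binary. We let $K\ge1$ bound the total number of breakpoints, and we write $\partial_+$ for the right derivative. We keep the two assumptions of [20].

**Assumption 1.** $C_e(t)\ge 1$ for all $e$ and $t$.

**Assumption 2** (Consistency)**.** The function $t\mapsto t+C_e(t)$ is nondecreasing for all $e$.

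Let $A_{uv}(t)$ be the earliest arrival time at $v$ when leaving $u$ at time $t$. It is attained by an elementary path, and it is continuous, nondecreasing and piecewise linear in $t$. Dijkstra's algorithm computes $A_{uv}(t)$, and its backward version computes $\max\{t:A_{uv}(t)\le t'\}$. Running them with a symbolically perturbed argument gives the one-sided derivatives. The next property is due to Foschini et al. [9].

**Lemma 1.** *For each $u\in V$, one can compute in polynomial time at most $K$ points such that, for each $v$ reachable from $u$, $A_{uv}$ is concave on every open interval that avoids them.*

*Proof.* For each breakpoint $\tau$ of an arc leaving a reachable node $x$, take the point $\max\{t:A_{ux}(t)\le\tau\}$. On an open interval that avoids these points, each $A_{ux}$ stays within one piece of each arc leaving $x$. For $v\ne u$ we then have $A_{uv}=\min_{e=(x,v)}\ell_e\circ A_{ux}$, where each $\ell_e$ is affine and nondecreasing. Near a given $t$, only nodes $x$ with $A_{ux}(t)<A_{uv}(t)$ matter in this minimum. Concavity near $t$ follows by induction along the order of the arrival times. □

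A *tour* is a sequence of *stops*. Stop $s$ has a location $v_s\in V$, a finite window $[\underline t_s,\overline t_s]\subseteq\mathbb R_+$ and an allowance $W_s\ge0$. Each location is reachable from the previous one, and the trip between them is a *leg*. A *schedule* $t$ gives each stop a departure time $t_s$. The arrival time is $a_s=0$ at the first stop of a tour, and $a_s=A_{v_{s'}v_s}(t_{s'})$ if $s$ follows $s'$. We require

$$a_s\le t_s,\qquad \underline t_s\le t_s\le\overline t_s. \tag{1}$$

The discount at $s$ is $\min(W_s,t_s-a_s)$. Any further wait is allowed, but it is paid for like driving. Using fastest paths loses nothing, since a slower path can only reduce the discount.

Our first problem has one tour $1,\dots,k$ of prescribed stops and a bound $W\ge 0$ on the total discount:

$$\min\Big\{t_k-\min\Big(W,\sum_{s=1}^k\min(W_s,t_s-a_s)\Big)\ :\ (1)\Big\}. \tag{PTDSP}$$

The second has any number of tours and a list of *time lags*. A lag from $s$ to $s'$ is a constraint

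$$t_{s'}\ge t_s+\delta, \tag{2}$$

where $\delta$ has any sign. If $s'$ precedes $s$ on the same tour, the lag bounds $t_s-t_{s'}$ from above, and we call it a *maximum ride time*. The problem is

$$\min\{T(t): (1),(2)\},\qquad T(t)=\sum_{s\text{ last of its tour}}t_s-\sum_s\min(W_s,t_s-a_s). \tag{LTDSP}$$

If $W_s\ge\overline t_s$ for all $s$, every wait is discounted and $T(t)$ is the total driving time.

**Observation 1.** *With windows $[0,H]$ and $H=W+kn\max_{e,t}C_e(t)$,* PTDSP *is the problem* WTDSP *of [20], restricted to paths that visit the stops in order and wait only there.*

Indeed, an optimal such path ends by time $H$, and its departure times form a schedule whose cost is at most its driving time. Conversely, given a schedule, choose waits $0\le w_s\le\min(W_s,t_s-a_s)$ that sum to its total discount. By consistency, a driver who follows the same paths and waits only $w_s$ leaves each $s$ by time $t_s$. Her driving time is therefore at most the cost of the schedule.

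**Observation 2.** *The optimal values of feasible instances of both problems have polynomial encoding length, and the decision versions are in $\mathcal{NP}$.*

To see this, fix an elementary path for each leg and the piece used on each of its arcs. What remains is a linear program of polynomial size.

## 3 A polynomial algorithm for one tour

**Theorem 1.** PTDSP *can be solved exactly in polynomial time.*

We first put the problem in a form that is symmetric in time, and then prove three lemmas about that form. The bound $W$ is ignored until the proof of the theorem.

Call $F:\mathbb R\to\mathbb R\cup\{+\infty\}$ *admissible* if it is nondecreasing, left-continuous and piecewise linear, satisfies $F(x)\ge x$, and is finite exactly on some half-line $(-\infty,l]$. It comes with a finite set $\Theta_F$, of maximum $l$, such that $F$ is concave on each component of $(-\infty,l]\setminus\Theta_F$.

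A *chain* has variables $x_0,\dots,x_J$ with $x_0\ge0$ and $x_J\le D$. Each step $j=1,\dots,J$ is of one of two kinds.

- A *driving step* has an admissible function $F$. It requires $x_j\ge F(x_{j-1})$ and gains nothing.
- A *waiting step* has a rate $\beta>0$ and a capacity $\omega>0$. It requires $x_j\ge x_{j-1}$ and gains $\beta\min(\omega,x_j-x_{j-1})$.

The goal is to maximize the total gain.

A tour gives a chain with $D=\overline t_k$. Stop $s$ contributes a waiting step of rate 1 and capacity $W_s$. It is followed by a driving step with

$$F(x)=A_{v_sv_{s+1}}(\max(x,\underline t_s))\ \text{ for }x\le\overline t_s,\qquad F(x)=+\infty\ \text{ otherwise},$$

where $v_{k+1}=v_k$. The chain ends with a waiting step of rate 1 and capacity $D$. Steps of capacity zero are omitted. The set $\Theta_F$ consists of the two ends of the window and the points of Lemma 1 inside it, so $|\Theta_F|\le K+2$.

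The arrival and departure times of a schedule $t$ give a solution of the chain with gain $D-T(t)$. Conversely, given a solution of the chain, let $t_s$ be the maximum of $\underline t_s$ and the variable that precedes the $s$-th driving step. This schedule is feasible, and $D-T(t)$ is at least the gain. The two problems are thus equivalent.

The substitution $\tilde x_j=D-x_{J-j}$ gives the *mirror chain*. Its steps come in reverse order. Waiting steps are unchanged, and $F$ becomes

$$\tilde F(y)=D-\max\{x:F(x)\le D-y\},$$

with value $+\infty$ if the set is empty. The functions $F$ of a tour are continuous where finite, and the inverse of an increasing concave function is convex. Hence $\tilde F$ is admissible, with $\Theta_{\tilde F}=D-F(\Theta_F)$.

Let $U_j(t)$ be the maximum gain of steps $1,\dots,j$ when $x_0\ge 0$ and $x_j=t$, or $-\infty$ if there is no solution. This function is nondecreasing, right-continuous and piecewise linear. For driving and waiting steps, respectively,

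$$U_j(t)=\max_{F(x)\le t}U_{j-1}(x),\qquad U_j(t)=\max_{0\le w\le\omega}\{U_{j-1}(t-w)+\beta w\}. \tag{3}$$

Define $\tilde U_j$ in the same way for the mirror chain. For $\mu>0$, we say that $(t,\mu)$ is a *peak* of $U_j$ if $U_j(t)$ is finite and $t$ is a strict local maximizer of $x\mapsto U_j(x)-\mu x$.

**Lemma 2.** *A feasible chain has an optimal solution $x^*$ such that, for every $j$, either $U_j$ has a peak at $x_j^*$ or $\tilde U_{J-j}$ has a peak at $D-x_j^*$.*

*Proof.* The feasible set is compact and closed under componentwise minimum and maximum. The gain is a sum of concave functions of differences, so it is supermodular. The componentwise minimum of two optimal solutions is therefore optimal, and there is a least optimal solution $x^*$.

Put $V_j(t)=\tilde U_{J-j}(D-t)$. Then $x_j^*$ is the smallest maximizer of $U_j+V_j$. Let $u_-,u_+$ and $v_-,v_+$ be the left and right slopes of $U_j$ and $V_j$ at this point. A jump counts as $u_-=+\infty$ or $v_+=-\infty$, while $u_+\ge0$ and $v_-\le0$ are finite. We have

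$$u_-+v_->0\ge u_++v_+,$$

so $u_->u_+$ or $v_->v_+$. In the first case, any $\mu\in(u_+,u_-)$ gives a peak of $U_j$. In the second, any $\mu\in(-v_-,-v_+)$ gives a peak of $\tilde U_{J-j}$. □

We now list a superset of the peaks without computing the functions $U_j$. The *seeds* are the pair $(0,0)$ and the pairs $(j,F(\theta))$, where $j$ is a driving step with function $F$ and $\theta\in\Theta_F$. A *label* is a triple $(t,u,I)$ made of a time, a gain and an open interval of slopes.

Each seed $(j_0,t_0)$ starts its own *family* at position $j_0$, with the single label $(t_0,0,(0,\infty))$. The family is carried over the subsequent steps by Algorithm 1. Different families do not interact.

> **Algorithm 1:** Children of a label $(x,u,I)$.
>
> *Driving step.* If $F(x)<\infty$, $x\notin\Theta_F$ and $\alpha=\partial_+F(x)>0$, create the child $(F(x),u,I/\alpha)$.
>
> *Waiting step.* Call $(x',u',I')$ a *rival* if it is a label of the same family at the same position and $u'-\beta x'\ge u-\beta x$.
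>
> - Create the *early child* $(x,u,I\cap(\beta,\infty))$, unless a rival has $x-\omega\le x'<x$.
> - Create the *late child* $(x+\omega,u+\beta\omega,I\cap(0,\beta))$, unless a rival has $x<x'\le x+\omega$.
>
> Children with an empty interval are dropped.

By (3), every label $(t,u,I)$ at position $j$ in the family of $(j_0,t_0)$ satisfies

$$U_j(t)\ge U_{j_0}(t_0)+u. \tag{4}$$

We call the label *tight* if equality holds.

**Lemma 3.** *For every peak $(t,\mu)$ of $U_j$, some family has a tight label $(t,u,I)$ at position $j$ with $\mu\in I$.*

*Proof.* We use induction on $j$. The function $U_0$ has peaks only at time 0, which is a seed.

Suppose that step $j$ is a driving step. Let $x$ be the largest point with $F(x)\le t$, so that $U_j(t)=U_{j-1}(x)$. We have $F(x)=t$, since otherwise $U_j$ would be constant just left of $t$. If $x\in\Theta_F$, the label of the seed $(j,t)$ will do. Otherwise $F$ is concave near $x$, and $\alpha=\partial_+F(x)>0$ because $x$ is largest. For $y\ne x$ close to $x$, we get $F(y)\le t+\alpha(y-x)$, and so

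$$U_{j-1}(y)\le U_j(t+\alpha(y-x))<U_{j-1}(x)+\mu\alpha(y-x).$$

Thus $(x,\alpha\mu)$ is a peak of $U_{j-1}$. The child of its tight label has the required properties.

Suppose now that step $j$ is a waiting step, and let $w$ attain the maximum in (3). If $w<\omega$, then $U_j(t+\eta)\ge U_j(t)+\beta\eta$ for small $\eta>0$, which forces $\mu>\beta$. If $w>0$, then $U_j(t-\eta)\ge U_j(t)-\beta\eta$, which forces $\mu<\beta$. The maximizer is therefore unique: either $\mu>\beta$ and $w=0$, or $\mu<\beta$ and $w=\omega$.

The function $y\mapsto U_{j-1}(y-w)+\beta w$ lies below $U_j$ and touches it at $t$. Hence, with $x=t-w$, the pair $(x,\mu)$ is a peak of $U_{j-1}$. Let $(x,u,I)$ be its tight label. Its child at time $t$ is tight and has $\mu$ in its interval, provided that it is created. If a rival $(x',u',I')$ prevented this, then $w'=t-x'$ would lie in $[0,\omega]\setminus\{w\}$, and (4) would give

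$$U_{j-1}(x')+\beta w'\ \ge\ U_{j_0}(t_0)+u'-\beta x'+\beta t\ \ge\ U_{j_0}(t_0)+u-\beta x+\beta t\ =\ U_j(t).$$

This contradicts the uniqueness of $w$. □

A family could in principle double at each waiting step. The next lemma shows that concavity prevents this.

**Lemma 4.** *If a chain has $r$ waiting steps and $S=1+\sum_F|\Theta_F|$, then each family has at most $1+Sr^2$ labels at each position.*

*Proof.* We first check that labels never overtake each other: if two labels have times $x<x'$, every child of the first is strictly earlier than every child of the second. In a driving step this holds because $\partial_+F(x)>0$. In a waiting step, the only possible conflict is between the late child of $x$ and the early child of $x'$, when $x'\le x+\omega$. One of the two labels is then a rival of the other, so one of these two children is not created. In particular, the labels of a family at a given position have distinct times.

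The *signature* of a label lists, for each driving step passed since the seed, the component of $(-\infty,l]\setminus\Theta_F$ that contained the time of its ancestor. By the previous paragraph, the signatures at a given position are componentwise nondecreasing in the time of the label. There are therefore at most $S$ different signatures at each position.

Consider labels with a common position and signature, listed by increasing time. Call them a *descending sequence* if one can pick slopes $\mu_1>\mu_2>\cdots$ in their respective intervals. We claim that after $i$ waiting steps, a descending sequence has at most $i+1$ labels. This is clear at the seed, and we follow it through each kind of step.

- In a driving step, the parents are distinct and lie in one interval where $F$ is concave. Their derivatives satisfy $\alpha_1\ge\alpha_2\ge\cdots>0$. The slopes $\alpha_1\mu_1>\alpha_2\mu_2>\cdots$ show that the parents form a descending sequence.
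- In a waiting step, two consecutive labels share a parent only if their slopes satisfy $\mu_a>\beta>\mu_{a+1}$. This occurs at most once. The parents thus form a descending sequence with at most one label fewer.

This proves the claim.

A label with two children has $\beta$ in its open interval. All such labels with a common signature form a descending sequence, as we can pick decreasing slopes close to $\beta$. The $i$-th waiting step therefore adds at most $Si$ labels to the family, and driving steps add none. □

*Proof of Theorem 1.* We run Algorithm 1 for all seeds of the chain and of its mirror. Each chain has at most $S=\mathcal O(kK)$ seeds and $r\le k+1$ waiting steps. By Lemma 4, this produces $\mathcal O(k^4K^2)$ labels per position. Evaluating $F$, $\tilde F$ and their right derivatives takes one shortest path computation. Every number in a label results from composing $\mathcal O(kn)$ affine maps of the input, or their inverses, so it has polynomial encoding length.

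As candidates for $x_j$, take the times of the labels at position $j$, and the values $D-y$ where $y$ is the time of a mirror label at position $J-j$. By Lemmas 2 and 3, a feasible chain has an optimal solution made of candidates. A longest path computation in the layered graph of the candidates in $[0,D]$ finds an optimal solution, or shows that there is none. This minimizes $T$.

With the bound $W$, the objective is $\max(T(t),t_k-W)$. It can be made at most $Q$ if and only if the minimum of $T$ is at most $Q$ after $\overline t_k$ is replaced by $\min(\overline t_k,Q+W)$. By Observation 2, bisection on $Q$ followed by continued fraction rounding [12] gives the exact optimum with polynomially many such tests. A last test at that value returns an optimal schedule. □

By Observation 1, trying every subset of waiting places in topological order gives the following.

**Corollary 1.** *If $G$ is acyclic and waiting is allowed at only $r$ nodes, then* WTDSP *with real-valued waits can be solved exactly in time $2^rN^{\mathcal O(1)}$.*

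## 4 A quasi-polynomial algorithm for time lags

Lags destroy the chain structure, but the feasible schedules still form a lattice. We exploit this through Topkis's principle that partial minimization preserves submodularity [23]. Han et al. [13] use the same principle to combine convex optimization with binary choices.

**Theorem 2.** LTDSP *can be solved exactly, or found infeasible, in time $N^{\mathcal O(1)}n^{\mathcal O(\log n)}$.*

*Proof.* By [9], each $A_{uv}$ has at most $Kn^{\mathcal O(\log n)}$ pieces. On each interval of Lemma 1, they can be listed with a number of evaluations linear in their number [7]. Each piece comes from an elementary path, so it has polynomial encoding length.

Cut the window of each stop at the breakpoints of the next leg, and number the resulting closed intervals from left to right. A vector $z$ of interval numbers selects a box $\mathcal B_z$ of schedules, on which every $a_s$ is affine. Define

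$$\operatorname{viol}(t)=\sum_s(a_s-t_s)^++\sum_{\text{lags}}(t_s+\delta-t_{s'})^+,\qquad f(z)=\min_{t\in\mathcal B_z}\{T(t)+P\operatorname{viol}(t)\}.$$

The function being minimized is convex on $\mathcal B_z$, so $f(z)$ is the value of a linear program.

Each term that involves two variables has the form $\chi(\varphi(t_s)-t_{s'})$, with $\chi$ convex and $\varphi$ nondecreasing. Such terms are submodular on the product of the windows. Moreover, $t\in\mathcal B_z$ and $t'\in\mathcal B_{z'}$ imply $t\wedge t'\in\mathcal B_{z\wedge z'}$ and $t\vee t'\in\mathcal B_{z\vee z'}$. Hence $f$ is submodular on a product of finite totally ordered sets. Such a function can be minimized in time polynomial in the sum of their sizes and in the encoding length of its values [12, Chapter 10].

It remains to choose $P$. The minimum on a box is attained at a vertex of the subdivision of the box by the hyperplanes where the terms change slope. These vertices do not depend on $P$ and have polynomial encoding length. At each of them, $\operatorname{viol}$ is either zero or at least some $\vartheta=2^{-N^{\mathcal O(1)}}$. Take $P\vartheta$ larger than the range of $T$ over the windows. If the instance is feasible, a box minimizing $f$ then contains an optimal schedule. One more linear program over that box finds it or proves infeasibility. □

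## 5 Hardness

ETH states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $\mathcal O(2^{c\nu})$ [17].

**Theorem 3.** *Under ETH,* LTDSP *cannot be solved in time $N^{o(\log N)}$. This holds for feasible instances in which $G$ is acyclic, every wait is discounted and only one leg has several paths, in each of the following cases:*

1. *there are two tours, and every lag goes from the first to the second and has $\delta\ge0$;*
2. *there is one tour, and every lag is a maximum ride time.*

We encode a truth assignment by a departure time $t$. The choice of a path contributes a concave cost $g(t)\ge-t^2$, with equality exactly at the satisfying assignments. The waits and the lags contribute a convex cost that interpolates $t^2$ at the integers. We build the two parts in turn.

### A network that follows a parabola

Fix a 3-CNF formula with $\nu$ variables and $M\le(2\nu)^3$ clauses. Set

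$$m=\lceil\sqrt\nu\,\rceil,\qquad q=2^m,\qquad L=mq,\qquad B=25L,\qquad u_i=B^{m-i}\quad(0\le i\le m).$$

For a vector $d=(d_1,\dots,d_i)$ of digits in $\{0,\dots,q-1\}$, write $\langle d\rangle=\sum_jd_ju_j$ and $|d|=\sum_jd_j$. Distinct vectors of length $i$ have values $\langle d\rangle$ at least $u_i$ apart.

Fix sets of allowed digits $S_1,\dots,S_m$. For $0\le i\le m$ and an integer $\kappa$ with $|\kappa|\le u_i$, we define a layered network $\mathcal N_i(\kappa)$. Its entries and its exits are both numbered $0,\dots,L$, and its arc lengths are polynomials in a parameter $t$. The layout with three recursive copies is that of [3, 19], as presented in [10]. We choose the lengths so that they give exact squares.

The network $\mathcal N_0(\kappa)$ has, for each $b$, an arc of length $(t-\kappa b)^2$ from entry $b$ to exit $b$. For $i\ge1$, let $\kappa_1=2\kappa-2u_i$ and $\kappa_2=2u_i$. Both are at most $4u_i\le u_{i-1}$ in absolute value. The network $\mathcal N_i(\kappa)$ consists of four consecutive parts:

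1. a copy of $\mathcal N_{i-1}(\kappa_1)$, with lengths multiplied by $1/4$;
2. another such copy with its arcs reversed, whose exits are identified with those of part 1;
3. for $d_i\in S_i$ and $b+d_i\le L$, a *link of level $i$* from entry $b$ of part 2 to entry $b+d_i$ of part 4, of length $-\frac14(\kappa_1b-\kappa_2(b+d_i))^2$;
4. a copy of $\mathcal N_{i-1}(\kappa_2)$, with lengths multiplied by $1/2$.

Its entries are those of part 1 and its exits are those of part 4. Along every path from an entry to an exit, the coefficients of $t^2$ sum to 1.

For $d\in S_1\times\dots\times S_i$ with $b+|d|\le L$, we define the *regular path* of $(b,d)$, which goes from entry $b$ to exit $b+|d|$. For $i=0$ it is the arc leaving $b$. For $d=(d',d_i)$, it follows the regular path of $(b,d')$ in part 1, and the same path backwards in part 2. It then takes the link to $b+d_i$ and the regular path of $(b+d_i,d')$ in part 4.

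**Lemma 5.** *In $\mathcal N_i(\kappa)$, the regular path of $(b,d)$ has length $(t-\kappa b-\langle d\rangle)^2$. Every path from an entry to an exit that is not regular has length greater than $u_i^2/16$, for all $t$.*

*Proof.* Both claims are clear for $i=0$, and we use induction. For the first, apply the identity

$$\tfrac12(y-\xi)^2+\tfrac12(y-\xi')^2-\tfrac14(\xi-\xi')^2=\big(y-\tfrac{\xi+\xi'}2\big)^2$$

with $y=t-\langle d'\rangle$, $\xi=\kappa_1b$ and $\xi'=\kappa_2(b+d_i)$. The claim follows because $(\xi+\xi')/2=\kappa b+d_iu_i$.

For the second, suppose that a path has length at most $u_i^2/16$ at some $t$. Its three subpaths in the copies have nonnegative lengths by induction. Its link has length at least $-\frac14(6Lu_i)^2=-9L^2u_i^2$. Before scaling, each subpath therefore has length at most

$$4\big(u_i^2/16+9L^2u_i^2\big)\le37L^2u_i^2\le u_{i-1}^2/16.$$

So the three subpaths are regular. The digit vector $d'$ of each of them satisfies

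$$|t-\langle d'\rangle|\le u_{i-1}/4+4Lu_i<u_{i-1}/2,$$

hence the three vectors coincide. The subpaths in parts 1 and 2 share their exit and their digits, so they have the same entry number. The whole path is thus regular. □

Split the variables into $m$ blocks of at most $m$ variables, and let the binary expansion of $d_i$ give the values in block $i$. For a literal on a variable of block $i$, let $S_i$ be the set of digits that make it true, and allow all digits at the other levels. The *literal network* is the resulting $\mathcal N_m(0)$, with entry 0 as its source and all exits merged into a sink.

Connect the literal networks of each clause in parallel, connect the clauses in series, and divide all lengths by $M$. Finally, delete the $t^2$ terms. This gives the *formula network*. It is layered, its lengths are affine, and its encoding length is $2^{\mathcal O(m)}$. Let $g(t)$ be the length of its shortest path from source to sink. Let $Z=2^p$ be the least power of two with $Z\ge B^m$.

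**Lemma 6.** *If the formula is satisfiable, then $g(t)+t^2=0$ for some integer $t\in[0,Z]$. Otherwise, $g(t)+t^2>1/(16M)$ for all real $t$.*

*Proof.* The quantity $g(t)+t^2$ is the shortest path length before the $t^2$ terms are deleted. It is nonnegative by Lemma 5. If $d$ satisfies the formula, the regular paths of $(0,d)$ through one true literal per clause have length zero at $t=\langle d\rangle$.

Conversely, suppose that a path has length at most $1/(16M)$ at $t$. In each clause, it crosses a literal network along a path of unscaled length at most $1/16$. This path is regular, its vector $d$ makes the literal true, and $|t-\langle d\rangle|\le1/4$. All these vectors are equal, so the formula is satisfiable. □

### A parabola made of time lags

The convex cost is obtained by repeated folding. This device is familiar from compact approximations of convex functions [1, 25]. The constraints below resemble the dual of Zadeh's flow networks [26], which were used to encode hard problems in [4].

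Let $c_j=2^{j-1}$. Consider variables $x_0,\dots,x_p$ and $y_0,\dots,y_p$ with $x_p=0$, $y_p\ge0$ and, for $j=1,\dots,p$,

$$y_{j-1}\ge y_j,\qquad x_j+c_j\ge x_{j-1}, \tag{5}$$

$$y_j\ge x_{j-1},\qquad y_{j-1}\ge x_j+c_j. \tag{6}$$

Define

$$\Lambda(x,y)=\sum_{j=0}^p2^j(y_j-x_j)-\sum_{j=1}^pc_j^2.$$

**Lemma 7.** *For fixed $y_p$, the minimum of $\Lambda$ subject to (5) and (6) is a nondecreasing $2Z$-Lipschitz function $\phi(y_p)$. On $[0,Z]$ we have $\phi(t)\ge t^2$, with equality at the integers, and the minimum is attained with all variables in $[0,Z]$.*

*Proof.* For $t\ge0$, define $\phi_0(t)=t$ and

$$\phi_j(t)=\phi_{j-1}(|t-c_j|)+2c_jt-c_j^2.$$

By induction, the slopes of $\phi_j$ lie in $[1,2^{j+1}-1]$. Also,

$$\phi_j(t)-t^2=\phi_{j-1}(|t-c_j|)-|t-c_j|^2.$$

By induction again, $\phi_j(t)\ge t^2$ on $[0,2^j]$, with equality at the integers.

Constraints (5) and (6) say that

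$$x_{j-1}\le\min(x_j+c_j,y_j),\qquad y_{j-1}\ge\max(x_j+c_j,y_j).$$

They imply $y_{j-1}-x_{j-1}\ge|y_j-x_j-c_j|$. Since each $\phi_j$ is nondecreasing, induction shows that the terms of $\Lambda$ with index at most $j$ sum to at least $\phi_j(y_j-x_j)$. Equality holds when the two displayed inequalities are tight for all $j$. Thus $\phi=\phi_p$. In the tight solution, all variables are nonnegative and $x_j+c_j\le c_j+\dots+c_p<Z$. They therefore stay in $[0,Z]$ if $y_p\le Z$. □

### The reduction

We turn lengths into travel times by scaling them down, as in [9]. Let $\varepsilon>0$ be small. In the rest of the article, the constants in $\mathcal O(\varepsilon)$ and $\mathcal O(\varepsilon^2)$ depend only on the formula, and they have computable bounds of encoding length $2^{\mathcal O(m)}$. A sufficiently small $\varepsilon$ can thus be chosen with encoding length $2^{\mathcal O(m)}$.

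Consider a network with $h$ layers of arcs and affine lengths $\gamma_e$. To *place it at time $\tau$* means giving each arc $e$ of layer $j=0,\dots,h-1$ the travel time

$$C_e(\tau+2j+y)=2+\varepsilon\gamma_e(y)\qquad(-2\le y\le Z+2),$$

extended by constants. Let $\Gamma\ge1$ bound the absolute values and slopes of the $\gamma_e$ on this interval. If $\varepsilon h\Gamma\le1$, then Assumptions 1 and 2 hold.

Suppose that a vehicle leaves the source at time $\tau+y$, with $-1\le y\le Z+1$. It enters layer $j$ within $\varepsilon h\Gamma$ of $\tau+2j+y$. Along a path $\pi$, its driving time is therefore

$$2h+\varepsilon\sum_{e\in\pi}\gamma_e(y)+\mathcal O(\varepsilon^2), \tag{7}$$

with an error of at most $\varepsilon^2h^2\Gamma^2$.

Each stop will have its own node and a *reference time*. Its *delay* is its departure time minus its reference time. We name the stops after their delays and state the windows in terms of delays. A lower bound on the difference of two delays is a time lag.

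*Proof of Theorem 3.* All allowances are large enough for every wait to be discounted. Each leg is placed at the reference time of the stop that it leaves.

The first vehicle visits $x_0,\dots,x_p$. The windows are $[-1,Z]$, except that $x_p=0$. For $j<p$, the leg leaving $x_j$ is one arc of length $2^j(Z-x_j)$, and the reference time increases by $2+c_{j+1}$. Condition (1) becomes

$$x_{j+1}+c_{j+1}\ge x_j+\varepsilon2^j(Z-x_j). \tag{8}$$

The second vehicle visits $t,y_p,\dots,y_0$ and a final stop. The window is $[0,Z]$ for $t$, $[0,Z+1]$ for each $y_j$, and $[0,Z+2]$ for the final stop. The first leg is the formula network, and the reference time increases by twice its number of layers. The leg leaving $y_j$ is one arc of length $2^jy_j$, and the reference time increases by 2. The final stop imposes no restriction. By (7), condition (1) becomes

$$y_p\ge t+\varepsilon g(t)+\mathcal O(\varepsilon^2),\qquad y_{j-1}\ge y_j+\varepsilon2^jy_j. \tag{9}$$

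The lags are the constraints (6). They all go from the first tour to the second. The total driving time is

$$T=T_0+\varepsilon\big(g(t)+\Lambda(x,y)\big)+\mathcal O(\varepsilon^2),$$

where $T_0$ is an explicit number that does not depend on the schedule.

Within the windows, (8) and (9) imply (5) and $y_p\ge t-\mathcal O(\varepsilon)$. Lemma 7 gives $\Lambda\ge\phi(y_p)\ge t^2-\mathcal O(\varepsilon)$. If the formula is unsatisfiable, Lemma 6 then shows that every feasible schedule has

$$T\ge T_0+\frac{\varepsilon}{16M}-\mathcal O(\varepsilon^2).$$

Next, take any integer $t\in[0,Z]$ and the minimizer $(x,y)$ of Lemma 7 with $y_p=t$. Let $\eta=\mathcal O(\varepsilon)$ bound the total of the terms involving $\varepsilon$ in each of the constraints (8) and (9), over the windows. Decrease $x_j$ by $(p-j)\eta$ and increase $y_j$ by $(p+1-j)\eta$. This preserves (6), enforces (8) and (9), and respects the windows when $\varepsilon$ is small. So the instance is feasible, and this schedule has $\Lambda=t^2+\mathcal O(\varepsilon)$. If the formula is satisfiable, the integer $t$ of Lemma 6 yields

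$$T\le T_0+\mathcal O(\varepsilon^2).$$

For small $\varepsilon$, the formula is therefore satisfiable if and only if the optimum is at most $T_0+\varepsilon/(32M)$.

The first reference time of each tour is still free. For case 1, let the second tour start after all windows of the first have closed, so that every lag has $\delta\ge0$. For case 2, let the first tour start well after all windows of the second have closed, and append it to the second by an arc of constant travel time. This gives a single tour and adds a constant to $T$. Every lag now goes from a later stop to an earlier one, so it is a maximum ride time.

The instance has size $N=2^{\mathcal O(\sqrt\nu)}$ and is built in time $2^{\mathcal O(\sqrt\nu)}$. An $N^{o(\log N)}$ algorithm would thus solve 3-SAT in time $2^{o(\nu)}$. □

An $\mathcal{NP}$-hard problem with a quasi-polynomial algorithm would also contradict ETH. Observation 2 and Theorems 2 and 3 therefore give the following.

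**Corollary 2.** *Under ETH, the decision version of* LTDSP *is in $\mathcal{NP}$, but is neither in $\mathcal P$ nor $\mathcal{NP}$-hard.*

## 6 Hardness of feasibility

In Section 5, the convex function came from the objective. When lags may point in both directions, it can be produced by the constraints alone.

**Theorem 4.** *Under ETH, no $N^{o(\log N)}$ algorithm decides whether (1) and (2) have a solution. This holds even for one tour with arbitrary lags, in an acyclic graph where only one leg has several paths.*

*Proof.* Let $\mathcal N^*$ be $\mathcal N_m(0)$ with all digits allowed, with source and sink as before. Every literal network is a subnetwork of $\mathcal N^*$. The coefficients of all its lengths lie in $4^{-m}\mathbb Z$.

We first break ties. For each level $i$, select one layer of links of that level. Add $\zeta d_iu_i$ to each link of this layer with digit $d_i$, where $\zeta=4^{-m}B^{-m}/32$. A path $\pi$ uses one link in each selected layer, which defines a digit vector $d(\pi)$. Its length grows by $\zeta\langle d(\pi)\rangle<4^{-m}/32$.

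We make the same change in all literal networks, and we still write $g$ for the shortest path length in the resulting formula network. Let $g^*$ be the shortest path length in $\mathcal N^*$ after deleting the $t^2$ terms. Then $g\ge g^*$. Since $g^*$ is concave, the function

$$\psi(t)=-\tfrac12\big(g^*(t-\tfrac18)+g^*(t+\tfrac18)\big)$$

satisfies $\psi\ge-g^*$. Hence $g+\psi\ge0$. Equality holds at $t$ if and only if $g(t)=g^*(t)$ and $g^*$ is affine on $[t-\frac18,t+\frac18]$.

We claim that $g+\psi$ vanishes somewhere in $[0,Z]$ if and only if the formula is satisfiable. Suppose first that $d$ satisfies it, and let $|t-\langle d\rangle|\le1/8$. With the $t^2$ terms included, the regular path of $(0,d)$ has length at most $1/64+1/32<1/16$. By Lemma 5, every other path of $\mathcal N^*$ is longer than $1/16$. So $g^*$ is affine on this interval. The regular path belongs to a literal network of each clause, so $g(\langle d\rangle)=g^*(\langle d\rangle)$.

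Conversely, suppose that $g(t)+\psi(t)=0$. As $g^*$ is affine around $t$, all paths of $\mathcal N^*$ that are shortest at $t$ have the same length function. Comparing their constant terms modulo $4^{-m}$ shows that they have the same vector $d(\pi)$. Since $g(t)=g^*(t)$, each clause has a literal network that contains one of these paths. The common vector thus satisfies every clause, which proves the claim.

The minimum of $g+\psi$ on $[0,Z]$ is attained at an end of the interval or where the length functions of two paths cross. It is therefore either zero or at least $2\vartheta$, for a computable $\vartheta>0$ of encoding length $2^{\mathcal O(m)}$.

Let $\gamma_e$ denote the affine lengths in $\mathcal N^*$. The function $\psi$ is the length of a *longest* path in the network $\mathcal D$ made of two copies of $\mathcal N^*$ in series, with lengths $-\frac12\gamma_e(t-\frac18)$ and $-\frac12\gamma_e(t+\frac18)$. We keep only the arcs of $\mathcal D$ that lie on a path from source to sink.

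The tour starts with a stop of delay $t\in[0,Z]$. The formula network leads to a stop of delay $y$, as in Section 5. For each arc $e$ of $\mathcal D$, the tour then has two consecutive stops with delays $y_e^-$ and $y_e^+$. Their reference times differ by 2, and they are joined by a copy of $e$ placed at the first of these times. All delays other than $t$ have window $[-1,Z+1]$. Successive pairs of stops are joined by arcs of constant travel time, and are so far apart in time that these arcs impose no restriction. The lags are:

- $y_e^-\ge y$ if $e$ leaves the source of $\mathcal D$;
- $y_{e'}^-\ge y_e^+$ if $e'$ leaves the head of $e$;
- $t\ge y_e^+-\varepsilon\vartheta$ if $e$ enters the sink of $\mathcal D$.

Fix $t$ and ignore the last group of lags. By consistency, the least delays that satisfy the other constraints are obtained by propagating forward through $\mathcal D$, taking the maximum over all paths. They stay within $\mathcal O(\varepsilon)$ of $t$, hence inside their windows. By the estimate (7), the largest delay at the sink is

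$$t+\varepsilon\big(g(t)+\psi(t)\big)+\mathcal O(\varepsilon^2).$$

A feasible schedule with this $t$ exists if and only if this value is at most $t+\varepsilon\vartheta$. For small $\varepsilon$, the instance is therefore feasible if and only if the formula is satisfiable. Its size is $2^{\mathcal O(\sqrt\nu)}$, and we conclude as in Theorem 3. □
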